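# When the approximate gradient projection condition characterizes solutions of monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gárciga Otero and Svaiter proved that the Approximate Gradient Projection (AGP) condition holds at every solution of a variational inequality given by a maximal monotone operator $T$ in $\mathbb R^n$ and a set $\Omega$ described by convex $C^1$ inequalities. Their converse requires the values of $T$ along the approximating sequence to be bounded. We determine when this requirement can be dropped. If $\Omega$ meets the domain of $T$, then AGP characterizes the solutions for all constant shifts of $T$ if and only if $T+N_\Omega$ is maximal monotone. For each fixed value of the parameter in AGP, we also classify the pairs (closure of the domain, feasible set) with nonempty intersection for which AGP characterizes the solutions for every operator and every convex description of the set.

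We then consider nonconvex constraints. AGP remains necessary at relative interior points of the domain if the constraints are $C^1$ and locally definable, for instance semialgebraic or analytic. It can fail for one $C^\infty$ constraint describing a half-space, even when $T$ is defined everywhere.

**Keywords:** sequential optimality conditions, variational inequalities, maximal monotone operators, approximate gradient projection, definable constraints.

## 1 Introduction

An iterative method for a constrained problem stops when some residual is small. Two facts are needed to justify such a rule. The residual must take arbitrarily small values near every solution, and a feasible point near which it takes arbitrarily small values must be a solution. Sequential conditions of this kind are attractive because they can hold when Lagrange multipliers do not exist.

Martínez and Svaiter [11] introduced the AGP condition for smooth optimization, and Gárciga Otero and Svaiter [7] extended it to variational inequalities. For continuous operators, they proved necessity for arbitrary $C^1$ constraints and sufficiency for convex ones. For a maximal monotone operator $T$ and convex constraints, they proved necessity in general and sufficiency along sequences with bounded operator values. This gives a characterization of the solutions when the whole feasible set $\Omega$ lies in the interior of the domain of $T$.

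Later work includes the approximate and complementary approximate KKT conditions [1, 3], the associated weakest constraint qualifications [2], and versions for nonsmooth minimization [10]. Haeser and Schuverdt [9] obtained necessary conditions, and sufficient ones under convexity, for variational inequalities with continuous operators. Bueno, Haeser and Rojas [4] showed that the KKT residual may stay away from zero near a generalized Nash equilibrium. To our knowledge, [7] remains the closest work for point-to-set monotone operators.

We examine the two hypotheses of [7] in the point-to-set case, boundedness and convexity, and prove the following.

1. For convex constraints and $\Omega$ meeting the domain of $T$, AGP characterizes the solutions for all constant shifts of $T$ exactly when $T+N_\Omega$ is maximal monotone. No boundedness is needed, and the characterization then persists under all continuous perturbations of $T$ (Theorem 3.4). No condition that reads only values and gradients of the constraints on the domain of $T$ can characterize the solutions of every problem (Example 3.6).

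2. The condition in [7] involves all values of a parameter $\gamma\le 0$, while an algorithm uses just one. For each $\gamma$, we give a necessary and sufficient geometric condition on the domain and the feasible set under which this single test works for all operators and all convex descriptions (Theorem 4.1). In particular, it is enough that $\Omega$ *meets* the interior of the domain.

3. At relative interior points of the domain, necessity holds for nonconvex $C^1$ constraints that are locally definable (Theorem 5.2). It is false for general $C^\infty$ constraints (Theorem 5.3), in contrast with the case of continuous operators.

Section 2 contains the definitions and the facts that we quote. Sections 3, 4 and 5 treat the three items above, in that order.

## 2 AGP for point-to-set operators

Let
$$
\Omega:=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,p\},
$$
where $g_1,\dots,g_p:\mathbb R^n\to\mathbb R$ are continuously differentiable. We call $g=(g_1,\dots,g_p)$ a *description* of $\Omega$, and a *convex description* if every $g_i$ is convex. We write $P_K$ and $N_K$ for the projection onto, and the normal cone operator of, a closed convex set $K$, and $t_+=\max\{t,0\}$.

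Given $A:\mathbb R^n\rightrightarrows\mathbb R^n$, a point $x^*\in\Omega$ *solves* $VIP(A,\Omega)$ if there is $w^*\in A(x^*)$ with
$$
\langle w^*,y-x^*\rangle\ge 0\qquad\forall y\in\Omega .
$$
For $\gamma\in[-\infty,0]$ define, following [7, 11],
$$
\Omega(x,\gamma):=\left\{z\ \middle|\ \begin{array}{rl} g_i(x)+\langle\nabla g_i(x),z-x\rangle\le 0&\text{if }\gamma<g_i(x)<0,\\ \langle\nabla g_i(x),z-x\rangle\le 0&\text{if }g_i(x)\ge 0\end{array}\right\},
$$
$$
\rho(x,w,\gamma):=P_{\Omega(x,\gamma)}(x-w)-x .
$$

A point $x^*\in\Omega$ satisfies $\mathrm{AGP}_\gamma$ for $A$ if there are $x^k\to x^*$ and $w^k\in A(x^k)$ with
$$
\rho(x^k,w^k,\gamma)\to 0. \tag{1}
$$
It satisfies AGP if it satisfies $\mathrm{AGP}_\gamma$ for every $\gamma\in[-\infty,0]$. This is the definition in [7].

We also say that $x^*$ satisfies $\mathrm{GAP}_\gamma$ if the same holds with (1) replaced by
$$
\langle w^k,\rho(x^k,w^k,\gamma)\rangle\to 0. \tag{2}
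$$
This quantity is a variant of the gap function of Taji and Fukushima [16]. It plays a role similar to that of the complementarity requirements in [3, 9].

Finally, put
$$
\Lambda(x):=\Big\{\sum_{i:\,g_i(x)\ge0}\lambda_i\nabla g_i(x)\ \Big|\ \lambda_i\ge0\Big\},\qquad r(x,w):=\operatorname{dist}(-w,\Lambda(x)),
$$
and let $\varphi(x):=\frac12\sum_i g_i(x)_+^2$. Then $\nabla\varphi(x)\in\Lambda(x)$.

**Proposition 2.1.** *For all $x,w$ and $\gamma$ we have $\|\rho(x,w,0)\|=r(x,w)$ and*
$$
\|\rho(x,w,\gamma)\|^2\le-\langle w,\rho(x,w,\gamma)\rangle\le r(x,w)^2. \tag{3}
$$
*Hence $x^*\in\Omega$ satisfies AGP if and only if $r(x^k,w^k)\to0$ for some $x^k\to x^*$ and $w^k\in A(x^k)$. Moreover,*
$$
\mathrm{AGP}\iff\mathrm{AGP}_0\ \Longrightarrow\ \mathrm{GAP}_\gamma\ \Longrightarrow\ \mathrm{AGP}_\gamma .
$$

*Proof.* The set $\Omega(x,0)-x$ is the negative polar of the closed convex cone $\Lambda(x)$, so the first claim is Moreau's decomposition.

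Write $\rho=\rho(x,w,\gamma)$. Since $x\in\Omega(x,\gamma)$, the projection inequality gives $\langle w+\rho,\rho\rangle\le0$. This is the first inequality in (3). Every $\zeta\in\Lambda(x)$ satisfies $\langle\zeta,\rho\rangle\le0$, so $-\langle w,\rho\rangle\le\|w+\zeta\|\,\|\rho\|$. Thus
$$
\|\rho\|^2\le-\langle w,\rho\rangle\le r(x,w)\|\rho\|,
$$
and the second inequality follows. $\square$

The map $\rho$ is nonexpansive in $w$. So, if $F$ is continuous, $x^*$ satisfies $\mathrm{AGP}_\gamma$ for $F+A$ if and only if it does so for $F(x^*)+A$. We refer to this as *freezing* $F$.

For a convex description we have $\Omega\subseteq\Omega(x,\gamma)$. Therefore, with $\rho=\rho(x,w,\gamma)$,
$$
\langle w+\rho,\ y-x-\rho\rangle\ge0\qquad\forall y\in\Omega. \tag{4}
$$

From now on $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone, $D(T)$ is its domain, and $C:=\overline{D(T)}$. Our starting point is the following result.

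**Theorem 2.2.** *Assume that the description is convex. Every solution of $VIP(T,\Omega)$ satisfies AGP. If $x^*\in\Omega$ satisfies $\mathrm{AGP}_\gamma$ for some $\gamma$ with $\{w^k\}$ bounded, then $x^*$ is a solution.*

*Proof.* See [7, Theorems 4.2 and 4.4]. $\square$

We use these standard facts [15, Chapter 12].

- **(M1)** A monotone operator $S$ is maximal if and only if $I+S$ is onto (Minty's theorem).
- **(M2)** $T$ has closed graph and convex values, and is locally bounded at interior points of $D(T)$. The set $C$ is convex, $\operatorname{ri}C=\operatorname{ri}D(T)\subseteq D(T)$, and $T+N_C=T$.
- **(M3)** The sum of two maximal monotone operators is maximal if the relative interiors of their domains meet.
- **(M4)** Subdifferentials of proper closed convex functions are maximal monotone. So is $S+N_K$ when $S$ is continuous and monotone on the nonempty closed convex set $K$.

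A closed convex set $K\subseteq C$ that meets $\operatorname{ri}C$ satisfies $\operatorname{ri}K\subseteq\operatorname{ri}C$ [14, Corollary 6.5.2]. By (M3),
$$
K\subseteq C,\quad K\cap\operatorname{ri}C\ne\emptyset\quad\Longrightarrow\quad T+N_K\text{ is maximal monotone.} \tag{5}
$$

## 3 AGP for the monotone case, without boundedness

In this section the description is convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous but not necessarily monotone. The first lemma applies Minty's device of testing against points of the graph, which avoids taking limits of the operator values.

**Lemma 3.1.** *If $x^*$ satisfies $\mathrm{GAP}_\gamma$ for $F+T$, then $x^*\in C\cap\Omega$ and*
$$
\langle F(x^*)+u,\ y-x^*\rangle\ge0\qquad\forall y\in\Omega,\ u\in T(y). \tag{6}
$$

*Proof.* Let $x^k,w^k$ satisfy (2), and put $\rho_k=\rho(x^k,w^k,\gamma)$. Then $x^*\in C$, and $\rho_k\to0$ by (3). Since $w^k-F(x^k)\in T(x^k)$, monotonicity and (4) give
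$$
\langle F(x^k)+u,y-x^k\rangle\ \ge\ \langle w^k,y-x^k\rangle\ \ge\ \langle w^k,\rho_k\rangle-\langle\rho_k,y-x^k-\rho_k\rangle .
$$
The right side tends to zero. $\square$

The next lemma uses the external penalty of [7, 8], but does not assume that a solution exists.

**Lemma 3.2.** *Assume that $D(T)\cap\Omega\ne\emptyset$. For every $a\in\mathbb R^n$ there is $\bar x\in C\cap\Omega$ that satisfies AGP for the shifted operator $T+(\bar x-a)$.*

*Proof.* The function $\varphi$ is convex and $C^1$. By (M3) and (M1), for each $k\ge1$ there are $x^k$ and $v^k\in T(x^k)$ with
$$
a=x^k+v^k+k\nabla\varphi(x^k).
$$
Fix $y\in D(T)\cap\Omega$ and $u\in T(y)$, and take the inner product with $x^k-y$. Monotonicity and the inequality $\langle\nabla\varphi(x^k),x^k-y\rangle\ge\varphi(x^k)$ give
$$
\|x^k-y\|^2+k\varphi(x^k)\le\langle a-y-u,\ x^k-y\rangle .
$$
Hence $\{x^k\}$ is bounded and $\varphi(x^k)\to0$. A subsequence converges to some $\bar x\in C\cap\Omega$, and along it
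$$
r(x^k,v^k+\bar x-a)\le\|v^k+\bar x-a+k\nabla\varphi(x^k)\|=\|\bar x-x^k\|\to0 .\qquad\square
$$

**Proposition 3.3.** *Every solution of $VIP(F+T,C\cap\Omega)$ satisfies AGP for $F+T$ and the given description of $\Omega$. In particular, so does every solution of $VIP(F+T,\Omega)$.*

*Proof.* Let $x^*\in C\cap\Omega$ and $v^*\in T(x^*)$ satisfy $\langle F(x^*)+v^*,y-x^*\rangle\ge0$ for all $y\in C\cap\Omega$. Take $\bar x$ from Lemma 3.2 with $a=x^*-F(x^*)$. Apply Lemma 3.1 at $\bar x$, with the constant map $\bar x-a$ and with $(y,u)=(x^*,v^*)$. This gives
$$
\|\bar x-x^*\|^2\le-\langle F(x^*)+v^*,\ \bar x-x^*\rangle\le0 .
$$
So $x^*=\bar x$ satisfies AGP for $F(x^*)+T$, and therefore for $F+T$. $\square$

**Theorem 3.4.** *Assume that the description is convex and that $D(T)\cap\Omega\neq\emptyset$. The following statements are equivalent.*

1. *$T+N_\Omega$ is maximal monotone.*
2. *For every continuous $F$, every $\gamma\in[-\infty,0]$ and every $x^*\in\Omega$,*
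$$
x^*\text{ solves }VIP(F+T,\Omega)\iff x^*\text{ satisfies AGP}\iff x^*\text{ satisfies }\mathrm{GAP}_\gamma ,
$$
*where both conditions refer to $F+T$.*
3. *For every $c\in\mathbb R^n$, each point that satisfies AGP for $T+c$ solves $VIP(T+c,\Omega)$.*

*Proof.* Assume item 1. By Propositions 3.3 and 2.1, it suffices to show that $\mathrm{GAP}_\gamma$ implies that $x^*$ is a solution. Let $y\in\Omega$, $u\in T(y)$ and $\zeta\in N_\Omega(y)$. Since $x^*\in\Omega$, we have $\langle\zeta,y-x^*\rangle\ge0$. Adding (6), we get
$$
\langle u+\zeta+F(x^*),\ y-x^*\rangle\ge0 .
$$
Maximality gives $-F(x^*)\in(T+N_\Omega)(x^*)$. Thus item 2 holds.

Item 3 is a special case of item 2.

Assume item 3, and let $a\in\mathbb R^n$. The point $\bar x$ of Lemma 3.2 solves $VIP(T+\bar x-a,\Omega)$, that is,
$$
a\in\bar x+(T+N_\Omega)(\bar x).
$$
So $I+T+N_\Omega$ is onto, and item 1 follows from (M1). $\square$

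When $T+N_\Omega$ is not maximal, the AGP points can still be identified, provided that $\Omega$ meets the relative interior of the domain.

**Corollary 3.5.** *Assume that the description is convex and that $\Omega\cap\operatorname{ri}C\ne\emptyset$. The points satisfying AGP for $F+T$ are exactly the solutions of $VIP(F+T,C\cap\Omega)$.*

*Proof.* One inclusion is Proposition 3.3. For the other, repeat the first part of the preceding proof with $C\cap\Omega$ in place of $\Omega$. This is possible because an AGP point lies in $C\cap\Omega$, and $T+N_{C\cap\Omega}$ is maximal by (5). $\square$

The need for some hypothesis in Theorem 3.4 is not particular to AGP.

**Example 3.6.** In $\mathbb R^2$ let $C=\{x_2\ge0\}$ and $T=(1,0)+N_C$. The convex $C^1$ functions
$$
g(x)=(x_2+x_1^2)_+^2,\qquad \hat g(x)=g(x)+(-x_2)_+^2
$$
describe $\Omega=\{x_2\le-x_1^2\}$ and $\hat\Omega=\{0\}$. The origin solves $VIP(T,\hat\Omega)$. It does not solve $VIP(T,\Omega)$, because every vector in $T(0)+N_\Omega(0)$ has first coordinate $1$.

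However, $g$ and $\hat g$ have the same values and gradients on $D(T)$. Hence no condition that depends only on $T$, on the point tested, and on the values and gradients of the constraints on $D(T)$ characterizes the solutions of both problems.

Moreover, every $\mathrm{AGP}_\gamma$ sequence at the solution of $VIP(T,\hat\Omega)$ has $\|w^k\|\to\infty$. Otherwise Theorem 2.2 would make the origin a solution of $VIP(T,\Omega)$. So the bounded sequences of Theorem 2.2 need not exist at a solution. Theorem 3.4 does apply to this problem, since $T+N_{\hat\Omega}=N_{\{0\}}$.

## 4 AGP for a fixed value of $\gamma$

Let $C,\Omega\subseteq\mathbb R^n$ be closed convex sets with $K:=C\cap\Omega\ne\emptyset$, and put
$$
L:=\operatorname{aff}C,\qquad M:=\operatorname{aff}K .
$$
We call $(C,\Omega)$ *$\gamma$-exact* if, for every maximal monotone $T$ with $\overline{D(T)}=C$ and every convex description of $\Omega$, each point satisfying $\mathrm{AGP}_\gamma$ solves $VIP(T,\Omega)$. By Proposition 3.3 and freezing, $\mathrm{AGP}_\gamma$ then characterizes the solutions of $VIP(F+T,\Omega)$ for all continuous $F$. A convex description always exists, for instance $\operatorname{dist}(\cdot,\Omega)^2$.

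Consider the condition
$$
\Omega\cap\operatorname{ri}C\ne\emptyset\qquad\text{and}\qquad N_K=N_C+N_\Omega . \tag{Q}
$$
Its second half is the strong conical hull intersection property of [5].

**Theorem 4.1.** *The pair $(C,\Omega)$ is $0$-exact if and only if (Q) holds. For $\gamma\in[-\infty,0)$, it is $\gamma$-exact if and only if (Q) holds together with at least one of the following conditions:*

- *(i) $0\in\operatorname{int}(C-\Omega)$;*
- *(ii) $\dim K=\dim C$;*
- *(iii) $\operatorname{aff}K\subseteq\Omega$.*

*Proof.* **Step 1: (Q) implies $0$-exactness.** Under (Q), the set $D(T)\cap\Omega$ is nonempty, and
$$
T+N_\Omega=T+N_C+N_\Omega=T+N_K
$$
is maximal by (5). Theorem 3.4 applies.

**Step 2: if (Q) fails, the pair is not $\gamma$-exact for any $\gamma$.** Fix a convex description. We find a point that satisfies AGP and is not a solution.

Suppose first that $b\in N_K(x^*)\setminus(N_C(x^*)+N_\Omega(x^*))$ for some $x^*\in K$. For $T=N_C-b$, the point $x^*$ solves $VIP(T,K)$ but not $VIP(T,\Omega)$. It satisfies AGP by Proposition 3.3.

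Suppose next that $\Omega\cap\operatorname{ri}C=\emptyset$. Separation within $L$ gives an affine function $\ell$ with $\ell>0$ on $\operatorname{ri}C$ and $\ell\le0$ on $\Omega\cap L$. Let $f=-\sqrt\ell$ on $C$ and $f=+\infty$ elsewhere, and take $T=\partial f$. Then $\overline{D(T)}=C$. At points of $K$ we have $\ell=0$, so $f$ has slope $-\infty$ toward $\operatorname{ri}C$ and $T$ is empty. Thus $VIP(T,\Omega)$ has no solution.

Fix $x^*\in K$ and let $x^k$ minimize $f+k\varphi+\frac12\|\cdot-x^*\|^2$. Comparison with $x^*$ gives
$$
f(x^k)+k\varphi(x^k)+\tfrac12\|x^k-x^*\|^2\le0 .
$$
So $\{x^k\}$ is bounded and its cluster points lie in $K$, where $f=0$. The same inequality then gives $x^k\to x^*$. By optimality there is $w^k\in T(x^k)$ with $w^k+k\nabla\varphi(x^k)=x^*-x^k\to0$. Hence $x^*$ satisfies AGP.

**Step 3: (Q) and one of (i)–(iii) imply $\gamma$-exactness.** Let $x^k\to x^*\in\Omega$, $w^k\in T(x^k)$ and $\rho_k:=\rho(x^k,w^k,\gamma)\to0$. The optimality conditions for projection onto a polyhedron give $\lambda_i^k\ge0$ with
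$$
-w^k-\rho_k=\sum_i\lambda_i^k\nabla g_i(x^k),\qquad \lambda_i^k>0\ \Rightarrow\ (-g_i(x^k))_+=\langle\nabla g_i(x^k),\rho_k\rangle . \tag{7}
$$
Also, dividing the monotonicity inequality by $\|v^k\|$ shows that, along any subsequence,
$$
v^k\in T(x^k),\quad\|v^k\|\to\infty,\quad v^k/\|v^k\|\to d\quad\Longrightarrow\quad d\in N_C(x^*). \tag{8}
$$

*Case (i).* If $\{w^k\}$ were unbounded, (8) and (4) would give a unit vector $d\in N_C(x^*)$ with $-d\in N_\Omega(x^*)$. Then $\langle d,\cdot\rangle\le0$ on $C-\Omega$, contrary to (i). So $\{w^k\}$ is bounded and (2) holds. By Step 1 and Theorem 3.4, $x^*$ is a solution.

*Case (ii).* Take $\bar y\in\operatorname{ri}K\subseteq\operatorname{ri}C$ and $\bar u\in T(\bar y)$, and let $J=\{i\mid g_i(\bar y)<0\}$. The set $K$ is a neighborhood of $\bar y$ in $L$. For $i\notin J$, the point $\bar y$ is therefore a local maximizer of $g_i|_L$. So it is a critical point of this convex function, and $g_i\ge0$ on $L$. In particular, $g_i(x^k)\ge0$ for $i\notin J$.

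Put $\epsilon_k=\max_i|\langle\nabla g_i(x^k),\rho_k\rangle|$, so that $\epsilon_k\to0$. Monotonicity, convexity and (7) give
$$
\begin{aligned}
-\langle\bar u+\rho_k,\bar y-x^k\rangle&\le-\langle w^k+\rho_k,\bar y-x^k\rangle\\
&\le\sum_i\lambda_i^k\big(g_i(\bar y)-g_i(x^k)\big)\le\sum_{i\in J}\lambda_i^k\big(g_i(\bar y)+\epsilon_k\big).
\end{aligned}
$$
The left side is bounded, so $\{\lambda_i^k\}_k$ is bounded for each $i\in J$. Using (7) again,
$$
0\le-\langle w^k,\rho_k\rangle\le\|\rho_k\|^2+\epsilon_k\sum_{i\in J}\lambda_i^k\to0 .
$$
So (2) holds, and $x^*$ is a solution as in Case (i).

*Case (iii).* Translate so that $x^*=0$. Then $M\subseteq L$ are subspaces. For every $x$ and every $m\in M$,
$$
g_i(x)+\langle\nabla g_i(x),m-x\rangle\le g_i(m)\le0,
$$
so $\nabla g_i(x)\in M^\perp$. Let $v^k=P_Lw^k$. Since $L^\perp\subseteq N_C(x^k)$, (M2) gives $v^k\in T(x^k)$. By (7), $P_Mv^k=-P_M\rho_k\to0$.

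If $\{v^k\}$ were unbounded, (8) would give a unit vector $d\in L\cap M^\perp\cap N_C(0)$. The function $\langle d,\cdot\rangle$ would then attain its maximum over $C$ at the points of $K\cap\operatorname{ri}C$. This forces $d\in L^\perp$, a contradiction.

So $\{v^k\}$ has a cluster point $v\in T(0)\cap M^\perp$. Then $-v\in N_K(0)$, and $0\in(T+N_K)(0)=(T+N_\Omega)(0)$.

**Step 4: if $\gamma<0$, (Q) holds and (i)–(iii) all fail, the pair is not $\gamma$-exact.** Translate so that $0\in\operatorname{ri}K\subseteq\operatorname{ri}C$. At the origin, (Q) reads
$$
M^\perp=L^\perp+N_\Omega(0). \tag{9}
$$
Each of the three failures supplies one ingredient.

- Since (i) fails, a hyperplane through $0$ separates $C$ and $\Omega$. As $0\in\operatorname{ri}C$, this gives a nonzero $a\in N_\Omega(0)\cap L^\perp$.
- Since (ii) fails, there is a unit vector $b\in L\cap M^\perp$. By (9) there are $b^+,b^-\in N_\Omega(0)$ with $P_Lb^\pm=\pm b$. Adding $a$ to $b^-$ if necessary, we may assume that $b^++b^-\ne0$. Then $b^+$ and $b^-$ are linearly independent.
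- Since (iii) fails, there is $m\in M\setminus\Omega$. Strict separation gives $e$ with $\langle e,m\rangle=1$ and $\langle e,\cdot\rangle\le1$ on $\Omega$.

Define $T=N_C-e$ and
$$
g_1(x)=\int_0^1\big(\langle b^++\theta e,x\rangle-\theta\big)_+^2\,d\theta+\operatorname{dist}(x,\Omega)^5,\qquad g_2(x)=\langle b^-,x\rangle .
$$
Both functions are convex and $C^1$. The function $g_1$ is nonnegative and vanishes exactly on $\Omega$, and $g_2\le0$ on $\Omega$. So $(g_1,g_2)$ is a convex description of $\Omega$.

The origin is not a solution. Indeed, every $w\in T(0)=L^\perp-e$ has $\langle w,m\rangle=-1$, while small positive multiples of $m$ lie in $K$.

We show that the origin satisfies $\mathrm{AGP}_\gamma$. For small $t>0$ let $x_t=tb\in\operatorname{ri}C$ and $\tau=1-t\langle e,b\rangle$. At $x_t$ the integrand is $(t-\theta\tau)_+^2$. Hence $g_1(x_t)>0$ and
$$
\nabla g_1(x_t)=\frac{t^2}{\tau}b^++\frac{t^3}{3\tau^2}e+O(t^4)=\frac{t^2}{\tau}\,c_t,\qquad c_t=b^++\frac t3e+O(t^2).
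$$
Also $g_2(x_t)=-t\in(\gamma,0)$. Therefore
$$
\Omega(x_t,\gamma)=\{z\mid\langle c_t,z-x_t\rangle\le0,\ \langle b^-,z\rangle\le0\}.
$$
Since $c_t\to b^+$ and $b^+,b^-$ are independent, there are points $z_t\to0$ at which both inequalities are equalities. The vector
$$
\zeta_t=\frac3t(c_t+b^-)=\frac3t(b^++b^-)+e+O(t)
$$
is normal to $\Omega(x_t,\gamma)$ at $z_t$, so $z_t=P_{\Omega(x_t,\gamma)}(z_t+\zeta_t)$.

Let $w_t=-e-P_{L^\perp}(\zeta_t-e)\in T(x_t)$. Because $b^++b^-\in L^\perp$, we have $w_t+\zeta_t=P_L(\zeta_t-e)=O(t)$. Nonexpansiveness of the projection gives
$$
\|\rho(x_t,w_t,\gamma)\|\le2\|z_t-x_t\|+\|w_t+\zeta_t\|\to0 .\qquad\square
$$

**Remark 4.2.** Let $C$ be a plane in $\mathbb R^3$ and $\Omega$ a nondegenerate segment in $C$. Then (Q) holds and (i)–(iii) fail. So for $\gamma<0$ the test (1) can accept a point that is not a solution, even though $\operatorname{ri}\Omega\cap\operatorname{ri}C\ne\emptyset$ and $T+N_\Omega$ is maximal. By Theorem 3.4, the test (2) cannot, and it costs only one more inner product.

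The next statement replaces the hypothesis $\Omega\subseteq\operatorname{int}D(T)$ of [7, Corollary 4.5] by a weaker one.

**Corollary 4.3.** *Assume that the description is convex and that $0\in\operatorname{int}(D(T)-\Omega)$. This holds if $\Omega$ meets $\operatorname{int}D(T)$, or if $D(T)$ meets $\operatorname{int}\Omega$. Then, for every continuous $F$ and every $\gamma\in[-\infty,0]$, a point of $\Omega$ solves $VIP(F+T,\Omega)$ if and only if it satisfies $\mathrm{AGP}_\gamma$ for $F+T$.*

*Proof.* Condition (i) holds. It implies $\operatorname{ri}C\cap\operatorname{ri}\Omega\ne\emptyset$, and hence (Q) [14, Corollaries 6.6.2 and 23.8.1]. $\square$

## 5 AGP for nonconvex constraints

For a continuous operator, AGP is necessary for arbitrary $C^1$ constraints [7, Theorem 3.1]. We now ask whether convexity can also be dropped for maximal monotone operators.

We say that $g$ is *definable near* $x^*$ if its restriction to some closed ball centered at $x^*$ is definable in an o-minimal structure on the real field. Semialgebraic maps and real analytic maps have this property. We use the following facts [6].

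- Derivatives of definable functions are definable.
- A definable function of $t>0$ is $C^1$ and monotone on some interval $(0,t_0)$.
- If $0\notin E$ lies in the closure of a definable set $E$, there is a definable curve $\xi:(0,t_0)\to E$ with $\xi(t)\to0$ as $t\downarrow0$.

The next lemma is a curve selection argument of the kind used by Milnor [12].

**Lemma 5.1.** *Let $q\ge0$ be a $C^1$ function on a Euclidean space, definable near $0$, with $q(0)=0$. For every $\eta>0$ there is $\delta>0$ such that*
$$
\|x\|\le\delta,\quad q(x)>0\quad\Longrightarrow\quad\langle\nabla q(x),x\rangle>-\eta\,\|\nabla q(x)\|\,\|x\| . \tag{10}
$$
*In particular, $\nabla q(x)\ne0$ at such points.*

*Proof.* Otherwise there is a definable curve $\xi(t)\to0$ along which $q>0$ and the inequality in (10) fails. The function $q\circ\xi$ is positive and tends to $0$, and its derivative has constant sign for small $t$. Hence $\langle\nabla q(\xi),\xi'\rangle>0$ for small $t$. In particular, $\nabla q(\xi)$ and $\xi'$ are nonzero.

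The bounded definable map $\xi'/\|\xi'\|$ has a limit $d$ as $t\downarrow0$. The coordinates of $\xi$ are monotone near $0$, so the length $l(t)=\int_0^t\|\xi'\|$ is finite. Integration gives $\xi(t)=l(t)(d+o(1))$, so $\xi/\|\xi\|\to d$ as well. Consequently,
$$
\frac{\langle\nabla q(\xi),\xi\rangle}{\|\nabla q(\xi)\|\,\|\xi\|}=\frac{\langle\nabla q(\xi),\xi'\rangle}{\|\nabla q(\xi)\|\,\|\xi'\|}+o(1)>-\eta
$$
for small $t$, a contradiction. $\square$

**Theorem 5.2.** *Let $F$ be continuous, $T$ maximal monotone, and $x^*\in\Omega\cap\operatorname{ri}D(T)$. Assume that $g$ is $C^1$ and definable near $x^*$. If $x^*$ solves $VIP(F+T,\Omega)$, then it satisfies AGP for $F+T$. The same conclusion holds if, instead, some $w^*\in F(x^*)+T(x^*)$ satisfies only*
$$
\langle w^*,y-x^*\rangle\ge-o(\|y-x^*\|)\qquad\text{as }y\to x^*,\ y\in\Omega. \tag{11}
$$

*Proof.* It suffices to treat (11). By freezing and translation we may assume that $F=0$ and $x^*=0$. Let $L=\operatorname{aff}D(T)$ and $T_L(x)=T(x)\cap L$. By (M2), $T=T_L+L^\perp$. Hence $T_L$ is maximal monotone in $L$, the origin is interior to its domain in $L$, and $\bar w:=P_Lw^*\in T_L(0)$. On some ball of $L$ centered at $0$, the values of $T_L$ are nonempty and bounded in norm by a constant $\beta$. Let $q=\varphi|_L$, so that $\nabla q=P_L\nabla\varphi$.

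Fix $\epsilon>0$, and choose $\eta\in(0,\frac12)$ with $2\eta(1+\beta)<\epsilon$. Take $\delta\in(0,\epsilon)$ so small that, on $B_\delta=\{x\in L\mid\|x\|\le\delta\}$, the above properties of $T_L$ hold, (10) holds, and
$$
\langle\bar w,y\rangle\ge-\eta\|y\|\qquad\forall y\in\Omega\cap B_\delta. \tag{12}
$$

On $B_\delta$ the operator $T_L+k\nabla q$ is bounded, with closed graph and nonempty convex values. By Kakutani's theorem, its variational inequality over $B_\delta$ has a solution. So there are $x^k\in B_\delta$, $v^k\in T_L(x^k)$ and $\nu_k\ge0$ with
$$
v^k+k\nabla q(x^k)+\nu_k\,x^k/\delta=0,\qquad \nu_k=0\ \text{ if }\|x^k\|<\delta. \tag{13}
$$

We claim that $\nu_k<\epsilon$ for some $k$. If not, then $\|x^k\|=\delta$ for all $k$, and (13) gives
$$
k\|\nabla q(x^k)\|\le\beta+\nu_k. \tag{14}
$$
Take the inner product of (13) with $x^k/\delta$. Monotonicity, (10) and (14) yield
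$$
\nu_k\le-\langle\bar w,x^k\rangle/\delta+\eta(\beta+\nu_k).
$$
This also holds when $q(x^k)=0$, since then $\nabla q(x^k)=0$. It follows that
$$
\nu_k\le2\big(\eta\beta-\langle\bar w,x^k\rangle/\delta\big). \tag{15}
$$
Thus $\{\nu_k\}$ is bounded, and $\nabla q(x^k)\to0$ by (14). A cluster point $\bar x$ of $\{x^k\}$ is then a critical point of $q$ in $B_\delta$. By Lemma 5.1, $q(\bar x)=0$, that is, $\bar x\in\Omega$. Now (12) and (15) give $\liminf\nu_k\le2\eta(1+\beta)<\epsilon$, a contradiction.

Choose $k$ with $\nu_k<\epsilon$, and let $w=v^k-kP_{L^\perp}\nabla\varphi(x^k)\in T(x^k)$. Then $\|x^k\|<\epsilon$ and
$$
r(x^k,w)\le\|w+k\nabla\varphi(x^k)\|=\nu_k<\epsilon .
$$
Since $\epsilon$ is arbitrary, Proposition 2.1 gives AGP. $\square$

Definability cannot be replaced by smoothness. In the next construction the operator has a rotational part, and the constraint has small, fast circular oscillations, in the spirit of the twists used by Nash [13]. Their interaction keeps one component of the residual away from zero.

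**Theorem 5.3.** *There are a maximal monotone operator $T$ with $D(T)=\mathbb R^6$ and a $C^\infty$ function $g:\mathbb R^6\to\mathbb R$ such that $\Omega=\{g\le0\}$ is a half-space, the origin solves $VIP(T,\Omega)$, and the origin satisfies $\mathrm{AGP}_\gamma$ for no $\gamma\in[-\infty,0]$.*

*Proof.* Write points of $\mathbb R^6$ as $x=(y,s,t)\in\mathbb C^2\times\mathbb R\times\mathbb R$, with the real inner product on $\mathbb C^2$.

*The operator.* Let $B=\{u\in\mathbb C^2\mid\|u\|\le\frac12\}$ and $S(u,\tau)=(\tau^2(1+\mathrm i)u,\ \tau)$. For $u\in B$,
$$
\begin{aligned}
\langle S'(u,\tau)(\xi,\sigma),(\xi,\sigma)\rangle&=\tau^2\|\xi\|^2+2\tau\sigma\langle(1+\mathrm i)u,\xi\rangle+\sigma^2\\
&\ge\tau^2\|\xi\|^2-\sqrt2\,|\tau\sigma|\,\|\xi\|+\sigma^2\ \ge\ 0 .
\end{aligned}
$$
So $S$ is monotone on $B\times\mathbb R$, and $S+N_{B\times\mathbb R}$ is maximal monotone by (M4). Invert this operator, take the product with the zero operator in the variable $s$, and add the constant $(0,0,1)$. The result is the maximal monotone operator
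$$
T(y,s,t)=\big\{(u,\,0,\,1+t)\ \big|\ u\in B,\ \ y-t^2(1+\mathrm i)u\in N_B(u)\big\}. \tag{16}
$$
Its domain is $\mathbb R^6$, because a continuous variational inequality over the compact convex set $B$ has a solution. Since $(0,0,1)\in T(0)$, the origin solves $VIP(T,\Omega)$ for $\Omega=\{t\ge0\}$.

*The constraint.* Choose a smooth function $\psi\ge0$ on $(0,\infty)$ that vanishes outside $(\frac12,2)$ and satisfies $\sum_{j\in\mathbb Z}\psi(2^j\sigma)^2=1$ for all $\sigma>0$. Let $e_j=(1,0)\in\mathbb C^2$ for even $j$ and $e_j=(0,1)$ for odd $j$. For $t<0$ put
$$
a(s,t)=\sum_{j\in\mathbb Z}\psi(2^j|t|)\,\exp(\mathrm i4^js)\,e_j .
$$
At each point the nonzero terms have at most two consecutive indices. These terms are orthogonal, and their indices satisfy $\frac14<4^jt^2<4$. Hence $\|a\|=1$, $\|\partial_ta\|=O(1/|t|)$, and
$$
t^2\|\partial_sa\|\le4,\qquad t^2\langle\partial_sa,(1+\mathrm i)a\rangle=\sum_j4^jt^2\,\psi(2^j|t|)^2\ge\tfrac14 . \tag{17}
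$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $Y\in\mathbb C^2$ put
$$
h(Y,s,t)=\chi(\|Y\|^2)\,\langle a(s,t),Y\rangle .
$$
Then $|h|\le2$, and $\|\nabla_Yh\|\le\kappa$ for some constant $\kappa>0$. With $c=1/(4\kappa)$, define
$$
g(y,s,t)=\begin{cases}\exp\big(1/t+c\,h(y/t^2,s,t)\big),&t<0,\\ 0,&t\ge0.\end{cases}
$$
As $t\uparrow0$, each partial derivative of the exponent, of any order, is bounded by a power of $1/|t|$, uniformly in $(y,s)$. Also $g\le\exp(2c+1/t)$ for $t<0$. So $g$ is $C^\infty$, and $\{g\le0\}=\{t\ge0\}$.

For $t\ge0$ we have $\nabla g=0$. For $t<0$ we have $\nabla g=t^{-2}g\,d$, where, with $Y=y/t^2$,
$$
d=\Big(c\nabla_Yh,\ \ ct^2\partial_sh,\ \ -1-2ct\langle\nabla_Yh,Y\rangle+ct^2\partial_th\Big).
$$
Since $h$ vanishes for $\|Y\|\ge2$, the last component of $d$ is $-1+O(|t|)$, uniformly in $(y,s)$.

*Failure of AGP.* As $g\ge0$, the set $\Omega(x,\gamma)$ does not depend on $\gamma$. Suppose that the origin satisfies $\mathrm{AGP}_\gamma$. By Proposition 2.1 there are $x^k=(y^k,s_k,t_k)\to0$ and $w^k=(u^k,0,1+t_k)\in T(x^k)$ with $r(x^k,w^k)\to0$.

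For large $k$ we must have $t_k<0$, since $t_k\ge0$ implies $r(x^k,w^k)=\|w^k\|\ge1$. So there are $\lambda_k\ge0$ with
$$
(u^k,\,0,\,1+t_k)+\lambda_k\,d(x^k)\to0. \tag{18}
$$
The last component of (18) gives $\lambda_k\to1$. The first then gives $\limsup\|u^k\|\le c\kappa=\frac14$. Hence, for large $k$, the vector $u^k$ is interior to $B$, and (16) yields
$$
Y^k:=y^k/t_k^2=(1+\mathrm i)u^k,\qquad\|Y^k\|<1 .
$$
At these points $\nabla_Yh=a$ and $\partial_sh=\langle\partial_sa,Y^k\rangle$. The first component of (18) becomes $u^k=-c\,a(s_k,t_k)+o(1)$. By (17), the middle component of (18) equals
$$
\lambda_kc\,t_k^2\langle\partial_sa,(1+\mathrm i)u^k\rangle=-c^2t_k^2\langle\partial_sa,(1+\mathrm i)a\rangle+o(1)\le-\frac{c^2}{4}+o(1).
$$
This contradicts (18). $\square$

**Remark 5.4.** By freezing, the conclusion of Theorem 5.3 also holds for $T+I$. So AGP can fail at the unique solution of a strongly monotone problem. We do not know whether Theorem 5.2 remains true at relative boundary points of $D(T)$. For convex descriptions, Proposition 3.3 covers the solutions at those points.
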